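# What the Rank Constraints Buy in Kronecker STAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker space-time adaptive processing (STAP) estimates the clutter covariance by the nearest Kronecker product with low rank factors. We ask how the two ranks, which the user must choose, affect the amount of training needed. For a fixed number of training samples and a growing number of antennas and pulses, we find the exact limit of this nonconvex fit. The limit holds simultaneously for all rank pairs whose product is a vanishing fraction of the dimension. For weak single pass clutter of power $\varepsilon$, the training size scales as $\varepsilon^{-1}$ with the correct ranks, as $\varepsilon^{-4/3}$ without the temporal constraint, and as $\varepsilon^{-2}$ when both ranks are very generous. With no constraints, increasing the training size does not recover the clutter. We also determine how far the temporal rank can be overestimated before recovery becomes discontinuous. Beyond that point the objective has spurious local minima.

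## I. Introduction

Moving targets in multichannel synthetic aperture radar are masked by stationary clutter, whose covariance must be learned from few range bins. Greenewald, Zelnio and Hero [1], [2] model this covariance as a product of a spatial and a temporal factor, both of low rank. Given the sample covariance $S$ of $n$ range bins with $p$ antennas and $q$ pulses, their LR-Kron algorithm applies alternating minimization to

$$\min\|S-A\otimes B\|_F^2,\qquad \operatorname{rank}A\le r_a,\quad \operatorname{rank}B\le r_b. \tag{1}$$

The rank constraints distinguish (1) from the classical nearest Kronecker product, but their statistical effect is not analyzed in [1]. The robustness argument there drops them, and the spatial filter is analyzed with a partial trace estimator in place of (1). In the experiments, $r_b$ is read from a scree plot. It is therefore natural to ask what each constraint gains, and what is lost when a rank is set too high. We answer this for the global minimizer of (1).

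### A. Previous Approaches

The unconstrained fit has been studied for large $n$ [3], and in high dimensions up to constant factors [4], [5]. These analyses use the fact that the fit is a singular value decomposition of a rearranged matrix, which fails for (1). For $n=1$, problem (1) reduces to the rectangular spiked matrix model, whose threshold is known [6]. Overlap profiles and discontinuous transitions are familiar from rank one tensor PCA [7], [8].

The closest work to our main tool is by Gerhold and Shalit [9]. They prove that the matrix range of a tuple of Wigner matrices converges at each *fixed* matrix size. Belinschi, Collins and Nechita [10] found the limiting singular values of vectors in a random subspace, which parallels our noise-only case with $r_a=1$. We need two-sided compressions of rectangular matrices, jointly with their overlaps with the clutter, at all sizes up to $o(p)$.

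Our proof uses the strong convergence theorem of Chen, Garza-Vargas and van Handel [11] and Lehner's formula [12]. The support function in Appendix A is a relative of the dual form of that formula [13]. Lemma A.1 adapts the dilation of row contractions due to Frazho, Bunce and Popescu [14].

This paper contributes:

1. a description of all low dimensional compressions of the training data;
2. the exact limit and recovery threshold of (1), uniformly in the ranks;
3. a criterion, sharp for flat clutter spectra, for when an excessive temporal rank makes recovery discontinuous; and
4. the training size laws stated in the abstract.

Section II gives the model, Section III the general limit, and Section IV the single pass case. Section V evaluates the formulas on examples. Proofs are in the appendices.

We write $\|\cdot\|$ for the operator or Euclidean norm, $A^H$ for the adjoint and $\bar A$ for the conjugate. An isometry is a map $U$ with $U^HU=I$. Operations on tuples are componentwise, and $\|X\|_F^2=\sum_m\|X_m\|_F^2$. "W.h.p." means with probability tending to one as $p,q\to\infty$.

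## II. Data Model

Fix $n$, let $p,q\to\infty$ with $p/q\to\gamma\in(0,\infty)$, and put $\alpha=\sqrt\gamma$. If the sensor noise has variance $\sigma^2$, divide the data by $\sigma\sqrt q$. The training arrays are then

$$X_m=U_0M_mV_0^H+N_m\in\mathbb C^{p\times q},\qquad m=1,\dots,n. \tag{2}$$

All entries of the $N_m$ are independent $\mathcal{CN}(0,1/q)$. The matrices $U_0,V_0$ are deterministic isometries, and the $M_m\in\mathbb C^{k_a\times k_b}$ do not depend on $p,q$. After conditioning on texture and speckle, (2) covers spherically invariant clutter of bounded rank, several passes, and finitely many moving targets in the training set.

As in LR-Kron, we take the factors to be positive semidefinite (psd). A *unit pair* $(A,B)$ consists of psd matrices of Frobenius norm one. Define

$$F_X(A,B)=\|A^{1/2}XB^{1/2}\|_F^2,\qquad \Lambda_{r,s}(X)=\max F_X(A,B),$$

where the maximum is over unit pairs of ranks at most $r$ and $s$. Vectorizing by rows gives

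$$\|S-cA\otimes B^T\|_F^2=\|S\|_F^2-2cF_X(A,B)/n+c^2 .$$

The solutions of (1) are thus $n^{-1}\Lambda_{r_a,r_b}(X)\,A\otimes B^T$, with $(A,B)$ an optimal unit pair.

Without rank constraints the maximum is $\Lambda(X)=\|\sum_mX_m\otimes\bar X_m\|$. Indeed, this is the Frobenius-to-Frobenius norm of $B\mapsto\sum_m X_mBX_m^H$, and singular value decompositions with Cauchy–Schwarz show that psd pairs attain it. Note also that $F_X(A,B)^{1/2}$ is a seminorm in $X$, with

$$F_X(A,B)\le\|A\|\,\|B\|\,\|X\|_F^2. \tag{3}$$

## III. The Limit of LR-Kron

### A. Compressions of the Training Data

For isometries $U\in\mathbb C^{p\times r}$ and $V\in\mathbb C^{q\times s}$, put

$$J(U,V)=(U^HU_0,\ V^HV_0,\ U^HNV).$$

If $J(U,V)=(P,Q,Y)$, then $U^HXV=PMQ^H+Y$. The subspaces in (1) depend on the noise, so we must control all values of $J$ at once.

Let $\mathcal K_{r,s}$ be the compact convex set of triples $(P,Q,Y)$ such that $Y_m=\alpha C_m+D_m$ for some $r\times s$ matrices satisfying

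$$PP^H+\sum_mC_mC_m^H\preceq I_r,\qquad QQ^H+\sum_mD_m^HD_m\preceq I_s. \tag{4}$$

Each subspace thus has a fixed budget, which it divides between the clutter and the noise.

**Theorem III.1 (Compressions).** For every $\epsilon>0$ there is $\delta>0$ such that the following hold.

(a) W.h.p., for all $r,s$ with $rs\le\delta pq$ and all isometries $U,V$, the Frobenius distance from $J(U,V)$ to $\mathcal K_{r,s}$ is at most $\epsilon(rs)^{1/4}$.

(b) For fixed $r,s$, w.h.p. every point of $\mathcal K_{r,s}$ is within $\epsilon$ of some $J(U,V)$.

### B. Value and Threshold

Define the finite dimensional problem

$$\lambda_{r,s}(M)=\max_{(P,Q,Y)\in\mathcal K_{r,s}}\Lambda(PMQ^H+Y).$$

It is bounded and nondecreasing in $r,s$, so it extends to infinite ranks by taking suprema. Write $\lambda_\infty=\lambda_{\infty,\infty}$.

**Theorem III.2 (Limit of LR-Kron).**

(a) For every $\epsilon>0$ there is $\delta>0$ such that w.h.p.

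$$|\Lambda_{r,s}(X)-\lambda_{r,s}(M)|\le\epsilon\quad\text{for all } r\le p,\ s\le q\text{ with } rs\le\delta pq .$$

(b) Let $(r_a,r_b)\to(r,s)\in(\mathbb N\cup\{\infty\})^2$ with $r_ar_b=o(pq)$. Replace $M\neq0$ in (2) by $\sqrt\theta M$, and put

$$\theta_c=\sup\{\theta\ge0:\lambda_{r,s}(\sqrt\theta M)=\lambda_{r,s}(0)\}.$$

For an optimal pair, the correlation $F_{U_0MV_0^H}(A,B)$ with the clutter tends to zero in probability if $\theta<\theta_c$. It is w.h.p. bounded away from zero if $\theta>\theta_c$.

The number $\lambda_{r,s}(0)$ is the noise floor of the estimator. Its saturation value has a combinatorial meaning. A meandric system of order $j$ consists of two noncrossing pairings of $2j$ points on a line, one drawn above it and one below. The meander polynomial $\mathcal M_j(n)$ is the sum of $n^{\#\text{loops}}$ over these systems.

**Corollary III.3 (Noise floor).** We have $\lambda_\infty(0)\le(1+\gamma)\sqrt n+2\alpha$. If $\gamma=1$, then $\lambda_\infty(0)=\lim_j\mathcal M_j(n)^{1/(2j)}$.

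The second statement rests on the known moment formula for meander polynomials [15], [16]. By contrast, the pair $(I/\sqrt p,I/\sqrt q)$ gives

$$\Lambda(X)\ge\alpha n-o(1). \tag{5}$$

Hence Theorem III.2 cannot extend to full ranks when $n$ is large.

## IV. Single Pass Clutter

Now let $k_a=1$ and $U_0=h$, the normalized calibration vector. View $M$ as the matrix with rows $M_m$, and let $\ell_1\ge\dots\ge\ell_n\ge0$ be the eigenvalues of $MM^H$. The *overlap* of a unit pair is $\rho=h^HAh$. If $A=aa^H$, then $\rho=|a^Hh|^2$, and the spatial filter $(I-aa^H)\otimes I$ passes a fraction $1-\rho$ of the clutter power.

### A. Overestimating the Temporal Rank

Let $r_a=1$, and let $\mathcal G(a)$ be the maximum of $F_X(aa^H,B)$ over admissible $B$. Since $\sum_m X_m^Haa^HX_m$ has rank at most $n$, only $\kappa=\min(n,r_b)$ matters. We hold $\kappa$ fixed.

**Theorem IV.1 (Overlap profile).** Uniformly in $\rho\in[0,1]$, the maximum of $\mathcal G(a)^2$ over unit vectors with $|a^Hh|^2=\rho$ converges in probability to

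$$\Psi(\rho)=\max\Big\{\sum_{j\le\kappa}\big(\sqrt{1+\rho\ell_j}+x_j\big)^4:\ x_j\ge0,\ \sum_{j\le\kappa}x_j^2=\gamma(1-\rho)\Big\}. \tag{6}$$

In particular, the overlap of the solution of (1) approaches the set of maximizers of $\Psi$.

Write $\ell_j=\theta b_j$ with a fixed shape $b\ne0$. With all sums over $j\le\kappa$, define

$$\theta_0=\frac{\sqrt{\gamma\kappa}}{\sum b_j},\qquad k_1=\frac{\sum b_j}{b_1},\qquad k_2=\frac{(\sum b_j)^2}{\sum b_j^2}.$$

The numbers $k_1\le k_2$ are effective ranks of the clutter.

**Theorem IV.2 (Order of the transition).** Let $\gamma<1/4$. Then $0<\theta_c\le\theta_0$. The overlap tends to zero for $\theta<\theta_c$ and is w.h.p. bounded away from zero for $\theta>\theta_c$. Moreover:

(a) If $k_1\ge2\sqrt{\gamma\kappa}$, then $\theta_c=\theta_0$. For every $\theta$, the profile $\Psi$ has exactly one local maximizer, which is continuous in $\theta$.

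(b) If $k_2<2\sqrt{\gamma\kappa}$, then $\theta_c<\theta_0$, and the maximizers of $\Psi$ stay bounded away from zero as $\theta\downarrow\theta_c$. For each $\theta\in(\theta_c,\theta_0)$, problem (1) has w.h.p. a nonglobal local minimum with overlap $o(1)$. Neither half-step of LR-Kron can improve on this local minimum.

If the clutter has $k\le\kappa$ equal nonzero eigenvalues, then $k_1=k_2=k$. Recovery is then continuous **if and only if**

$$\min(n,r_b)\le\frac{k^2}{4\gamma}.$$

### B. Training Requirements

We now let $n\to\infty$ after $p,q\to\infty$. Here "$\rho\to\rho_*$" means that for each $\epsilon>0$ and all large $n$, w.h.p. every solution of (1) has $|\rho-\rho_*|\le\epsilon$.

**Theorem IV.3 (Removing the constraints).** Let $\ell=(\ell_j)$ depend on $n$ and have at most $k$ nonzero entries, with $k$ fixed. Let $z\ge0$.

(a) Suppose $r_a=1$, $r_b\ge n$ and $\|\ell\|^2/\sqrt{\gamma n}\to z$. If $z<27/8$, then $\rho\to0$. If $z>27/8$, then $\rho$ tends to the root in $(8/9,1)$ of $z\rho\sqrt{1-\rho}=1$.

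(b) Suppose $r_ar_b=o(pq)$ and $r_a,r_b\ge n^{\omega_n}$ for some $\omega_n\to\infty$. If $\|\ell\|^2/(\gamma n)\to z$, then $\rho\to0$ for $z\le1$, and $\rho^2\to(z^2-1)/(z^2+\gamma z)$ for $z>1$.

(c) Suppose $r_a=p$, $r_b=q$ and $\|\ell\|^2/(\gamma n^2)\to z$. Then $\rho\to0$ for $z<1$ and $\rho\to1$ for $z>1$.

To convert these into sample sizes, let the clutter covariance have $k$ nonzero eigenvalues $\sigma^2q\,\varepsilon_j$. The law of large numbers gives $\ell_j\sim n\varepsilon_j$. As the clutter is scaled down, the overlap therefore leaves zero at the following training sizes.

| Ranks $(r_a,r_b)$ | Training size, to leading order |
|---|---|
| $(1,k)$ | $\sqrt{\gamma k}\big/\sum_j\varepsilon_j$ |
| $(1,q)$ | $\tfrac94\,\gamma^{1/3}\lVert\varepsilon\rVert^{-4/3}$ |
| both generous, as in (b) | $\gamma\,\lVert\varepsilon\rVert^{-2}$ |
| $(p,q)$ | fails for all large $n$ when $\lVert\varepsilon\rVert^2<\gamma$ |

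The first row assumes $\gamma<1/4$. Its constant is exact under the condition of Theorem IV.2(a), and is otherwise an upper bound of the correct order.

The partial trace estimator of [1] is the top left singular vector of $[X_1,\dots,X_n]$. By [6] it needs $\gamma/(\sum_j\varepsilon_j)^2$ samples. The solution of (1) with $r_a=1$ thus has a better exponent, even with no temporal constraint.

## V. Numerical Examples

These values come from the formulas above; no simulations are reported.

Take $\gamma=0.16$ and clutter of rank one. With $r_b=1$ the threshold is $\ell_1=0.4$. With $\kappa=100$, overlap zero remains a local maximum of $\Psi$ until $\ell_1=4$. At $\ell_1=3.5$,

$$\Psi(0)=100(1.04)^4<117,\qquad \Psi(1)=99+4.5^2=119.25,$$

so (1) has a spurious local minimum there. For $\varepsilon_1=10^{-3}$, the first three rows of the table give about $400$, $1.2\times10^4$ and $1.6\times10^5$ samples.

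The simulations in [1] use $p=3$, $q=150$ and $r_b=20$. For $n\ge20$ this gives $2\sqrt{\gamma\kappa}\approx1.26$, which suggests that the discontinuous regime requires one dominant temporal component. This is only an indication, since $p=3$ is far from our limit.

## VI. Conclusion

With few training samples, the low rank Kronecker fit reduces to an optimization over the explicit set (4). Each rank constraint changes the exponent of the training requirement. An excessive temporal rank can also make recovery discontinuous and create spurious local minima. We have not treated $r_ar_b$ proportional to $pq$ or clutter of growing rank. Nor have we determined which minimum the initialization of [1] reaches.

## Appendix A: Proof of Theorem III.1

We use two results from the literature. Let $a_j$ be Hermitian $D\times D$ matrices, $G_j$ independent $d\times d$ GUE matrices with $\mathbb EG_j^2=I$, and $s_j$ free standard semicircular elements.

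- [11, Thm. 1.1]: There is $c>0$, depending only on the number of terms, such that for $\epsilon\in(0,1]$ and $D\le e^{cd\epsilon^2}$,
$$\mathbb P\Big(\big\|\textstyle\sum a_j\otimes G_j\big\|>(1+\epsilon)\big\|\sum a_j\otimes s_j\big\|\Big)\le\dfrac{d}{c\epsilon}e^{-cd\epsilon^2}.$$
- [12, Cor. 1.5]: For every $\Xi\succ0$, $\ \|\sum a_j\otimes s_j\|\le\|\Xi+\sum a_j\Xi^{-1}a_j\|$.

### A. The Fock Model

Let $\mathcal H$ have orthonormal basis $e_{w,j}$, indexed by words $w$ in $\{1,\dots,n\}$ and integers $j\ge1$. Put

$$L_me_{w,j}=e_{mw,j},\qquad c_m=\alpha L_m+L_m^H .$$

Let $u_0$ and $v_0$ have columns $e_{\emptyset,j}$, for $j\le k_a$ and $j\le k_b$ respectively. The $L_m$ are isometries with mutually orthogonal ranges, all orthogonal to the $e_{\emptyset,j}$.

By unitary invariance, assume that $U_0,V_0$ consist of the first coordinate vectors. Let $\pi(N)$ be any product alternating between factors of type $N_m$ and type $N_{m'}^H$. The standard Wick calculation [17] gives, for fixed $i,j$,

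$$e_i^H\pi(N)e_j\to\langle e_{\emptyset,i},\pi(c)e_{\emptyset,j}\rangle\quad\text{in probability}. \tag{7}$$

The limit is $\delta_{ij}$ times a sum over noncrossing pairings that match sample indices. A pair $N\cdots N^H$ has weight $1$, and a pair $N^H\cdots N$ has weight $\gamma$.

**Lemma A.1.** $\mathcal K_{r,s}$ is the closure of the set of triples $J_\infty(u,v)=(u^Hu_0,v^Hv_0,u^Hcv)$, where $u:\mathbb C^r\to\mathcal H$ and $v:\mathbb C^s\to\mathcal H$ are isometries.

*Proof.* Given $u,v$, take $C_m=u^HL_mv$ and $D_m=u^HL_m^Hv$. Orthogonality of the ranges gives (4).

Conversely, by scaling we may assume that (4) is strict. Choose maps $u_1,v_1$ into the span of the $e_{\emptyset,j}$, with ranges orthogonal to those of $u_0,v_0$ respectively, such that $u_1^Hu_1$ and $v_1^Hv_1$ are the two slacks in (4). The system

$$u=u_0P^H+u_1+\sum_mL_mvC_m^H,\qquad v=v_0Q^H+v_1+\sum_mL_muD_m$$

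is a strict contraction for $\max(\|u\|,\|v\|)$, so it has a solution. This solution satisfies

$$u^Hu-I=\sum_m C_m(v^Hv-I)C_m^H,\qquad v^Hv-I=\sum_m D_m^H(u^Hu-I)D_m .$$

Strictness forces both sides to vanish. Then $u^Hu_0=P$, $v^Hv_0=Q$, $u^HL_mv=C_m$ and $u^HL_m^Hv=D_m$. ∎

*Proof of part (b).* By compactness it suffices to approximate one point $J_\infty(u,v)$ with $u,v$ finitely supported. By induction on word length, each column of $u$ is a combination of vectors $\pi(c)e_{\emptyset,j}$, where $\pi$ is alternating and is empty or starts with some $c_m$. The same holds for $v$, with products starting with some $c_m^H$.

Substitute $N$ for $c$, and the coordinate vector $e_j$ of the appropriate dimension for $e_{\emptyset,j}$. This gives matrices $U,V$. By (7), $U^HU\to I$, $V^HV\to I$ and $J(U,V)\to J_\infty(u,v)$. Orthonormalizing finishes the proof. ∎

### B. A Bound in One Direction

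Use the real Frobenius inner product on triples. By duality of the operator and trace norms, the support function of $\mathcal K_{r,s}$ at $\zeta=(R_1,R_2,Z)$ is

$$s_{\mathcal K}(\zeta)=\operatorname{tr}\Big(R_1R_1^H+\gamma\sum Z_mZ_m^H\Big)^{1/2}+\operatorname{tr}\Big(R_2R_2^H+\sum Z_m^HZ_m\Big)^{1/2}.$$

Let $E_1,E_2$ be these two square roots plus $\eta I$, with $\eta>0$. Define

$$W_1=E_1+\sum Z_mE_2^{-1}Z_m^H,\qquad W_2=E_2+\gamma\sum Z_m^HE_1^{-1}Z_m,$$

$$w_0=\sum_{i=1}^2\operatorname{tr}R_i^HE_i^{-1}R_i,\qquad K_m=W_1^{-1/2}Z_mW_2^{-1/2}.$$

Then

$$\operatorname{tr}W_1+\operatorname{tr}W_2+w_0\le2s_{\mathcal K}(\zeta)+2\eta(r+s). \tag{8}$$

Let $\mathsf H$ be the Hermitian block matrix with zero diagonal blocks and upper right block $\sum N_m\otimes\bar K_m$. Put

$$\xi=(UW_1^{1/2},VW_2^{1/2}),\qquad g=(U_0R_1^HW_1^{-1/2},\ V_0R_2^HW_2^{-1/2}).$$

For isometries $U,V$ we have $\|\xi\|^2=\operatorname{tr}W_1+\operatorname{tr}W_2$, and

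$$2\langle\zeta,J(U,V)\rangle=\langle\xi,\mathsf H\xi\rangle+2\operatorname{Re}\langle\xi,g\rangle. \tag{9}$$

**Lemma A.2.** For each $\epsilon>0$, $\mathbb P(\|\mathsf H\|>1+\epsilon)\to0$, uniformly in $r\le p$, $s\le q$, $\zeta$ and $\eta$.

*Proof.* Fix a small $\epsilon'>0$ and let $d=\lceil\epsilon'q\rceil$. Pad each $N_m$ with independent $\mathcal{CN}(0,1/q)$ entries to size $p'\times q'$, the next multiples of $d$. This cannot decrease the norm. Each $d\times d$ block is a complex combination of two independent GUE matrices. The padded $\mathsf H$ therefore has the form $\sum a_j\otimes G_j$, with boundedly many terms and coefficients of size $O(d)$.

Let $\Xi_i=W_i^{-1/2}E_iW_i^{-1/2}$ and $\Xi=\operatorname{diag}(I_{p'}\otimes\bar\Xi_1,I_{q'}\otimes\bar\Xi_2)$. Up to conjugation and identity factors, the two blocks of $\Xi+\mathbb E[\mathsf H\Xi^{-1}\mathsf H]$ are

$$\Xi_1+\frac{q'}q\sum K_m\Xi_2^{-1}K_m^H,\qquad \Xi_2+\frac{p'}q\sum K_m^H\Xi_1^{-1}K_m .$$

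By the definition of $W_1,W_2$, both are at most $\max(q'/q,\ p'/(\gamma q))\,I$. For small $\epsilon'$ this constant is eventually as close to one as we wish. Apply the two quoted results. ∎

Let $f(\zeta)=\max_{U,V}\langle\zeta,J(U,V)\rangle$.

**Lemma A.3.** For fixed $r,s,\zeta$ and $\epsilon>0$, w.h.p. $f(\zeta)\le s_{\mathcal K}(\zeta)+\epsilon$.

*Proof.* For arbitrary maps $u,v$ into $\mathcal H$, not necessarily isometries,

$$\langle\zeta,J_\infty(u,v)\rangle=\operatorname{Re}\operatorname{tr}u^H\Big(u_0R_1^H+\alpha\sum L_mvZ_m^H\Big)+\operatorname{Re}\operatorname{tr}v^H\Big(v_0R_2^H+\sum L_muZ_m\Big).$$

Apply $2\operatorname{Re}\operatorname{tr}x^Hy\le\|xE_i^{1/2}\|_F^2+\|yE_i^{-1/2}\|_F^2$ to the two terms, and use orthogonality of the ranges. For the Fock counterparts of $\mathsf H$ and $g$, this gives

$$\langle\xi,\mathsf H_\infty\xi\rangle+2\operatorname{Re}\langle\xi,g_\infty\rangle\le\|\xi\|^2+w_0\quad\text{for all }\xi .$$

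Hence $\mathsf H_\infty\preceq I$, and $\|\mathsf H_\infty\|\le1$ because its spectrum is symmetric. It also follows that $\langle g_\infty,(t-\mathsf H_\infty)^{-1}g_\infty\rangle\le w_0$ for every $t>1$.

By Lemma A.2, w.h.p. we may complete the square in (9) to get

$$2f(\zeta)\le t(\operatorname{tr}W_1+\operatorname{tr}W_2)+\langle g,(t-\mathsf H)^{-1}g\rangle .$$

The last term converges to its Fock counterpart, by (7) and the Neumann series. Now use (8) with $t-1$ and $\eta$ small. ∎

### C. Proof of Part (a)

The distance from a point $J$ to $\mathcal K_{r,s}$ is $\max_{\|\zeta\|_F\le1}(\langle\zeta,J\rangle-s_{\mathcal K}(\zeta))$. W.h.p. all $\|N_m\|\le2+\alpha$. On that event, every $J(U,V)$ and every point of $\mathcal K_{r,s}$ has norm at most $C_0\sqrt{\min(r,s)}\le C_0(rs)^{1/4}$, with $C_0$ independent of $r,s,p,q$. Restricting $\zeta$ to a net of mesh $\epsilon/(8C_0)$ therefore costs at most $e:=\epsilon(rs)^{1/4}/4$. Lemma A.3 then handles any finite set of sizes $(r,s)$.

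We may thus assume $\sqrt{k_a+k_b}\le e$. Setting the first two components of $J$ to zero costs at most $e$, and $\mathcal K_{r,s}$ is closed under this operation. It remains to treat $\zeta=(0,0,Z)$ in a net of size at most $(1+16C_0/\epsilon)^{2nrs}$.

For such $\zeta$ we have $g=0$. By (8), (9) and Lemma A.2, the median of $f(\zeta)$ is at most $s_{\mathcal K}(\zeta)+e$ for large $q$, uniformly in $r,s,\zeta$. Since $f(\zeta)$ is 1-Lipschitz in $N$, Gaussian concentration shows that it exceeds its median by $e$ with probability at most $\exp(-q\epsilon^2\sqrt{rs}/16)$.

If $rs\le\delta pq$ with $\delta$ small, the union over the net has probability at most $\exp(-q\epsilon^2/32)$. There are at most $pq$ pairs $(r,s)$, and the four errors sum to $4e=\epsilon(rs)^{1/4}$. ∎

## Appendix B: Proof of Theorem III.2 and Corollary III.3

The error in Theorem III.1 is harmless for factors whose nonzero eigenvalues are comparable. A randomly shifted partition, a standard localization device, reduces the problem to that case.

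**Lemma B.1.** Let $(A,B)$ be a unit pair, $\beta>0$ and $\Gamma=\sum_m\|X_m\|^2$. There is a partition of $(0,\infty)$ into intervals $[y_j,e^\beta y_j)$ such that the corresponding spectral parts $A_j,B_j$ satisfy

$$F_X(A,B)\le\sum_jF_X(A_j,B_j)+\Gamma/\beta .$$

*Proof.* In eigenbases of $A$ and $B$, we have $F_X(A,B)=\sum_{i,l}a_ib_lw_{il}$, where $w_{il}=\sum_m|(X_m)_{il}|^2$. The row and column sums of $w$ are at most $\Gamma$. Shift a grid of spacing $\beta$ uniformly on the logarithmic axis. Positive numbers $a,b$ are separated with probability at most $|\log(a/b)|/\beta$. Also $ab|\log(a/b)|\le(a^2+b^2)/2$, because $|x|\le\cosh x$. The expected sum of the separated terms is therefore at most $\Gamma/\beta$. ∎

*Proof of Theorem III.2(a).* Apply Theorem III.1(a) with accuracy $\epsilon'$. Let $(A,B)$ be a unit pair of ranks at most $r,s$, and suppose $A_j,B_j$ have ranks $r',s'\ge1$. Then

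$$\|A_j\|\,\|B_j\|\le e^{2\beta}\|A_j\|_F\|B_j\|_F/\sqrt{r's'} .$$

The compression of $X$ to their ranges is within $C_1\epsilon'(r's')^{1/4}$ of some $PMQ^H+Y$ with $(P,Q,Y)\in\mathcal K_{r',s'}$, where $C_1=1+2\|M\|_F$. By (3),

$$F_X(A_j,B_j)\le\big(\lambda_{r,s}(M)^{1/2}+C_1\epsilon'e^\beta\big)^2\|A_j\|_F\|B_j\|_F .$$

We have $\sum_j\|A_j\|_F\|B_j\|_F\le1$, and $\Gamma$ is w.h.p. bounded. Choosing $\beta$ large and then $\epsilon'$ small gives the upper bound.

For the lower bound, monotonicity and boundedness give an $r_0$ such that replacing $r,s$ by $\min(r,r_0),\min(s,r_0)$ lowers $\lambda_{r,s}$ by at most $\epsilon/2$, for all $r,s$. Apply Theorem III.1(b) to these finitely many sizes. ∎

*Proof of Theorem III.2(b).* Put $X^0=U_0MV_0^H$ and $t=\sqrt\theta$. The value $\lambda_{r,s}(tM)$ is nondecreasing in $t$, because $P$ may be shrunk in (4). If $\theta>\theta_c$, the claim follows from part (a) and

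$$tF_{X^0}(A,B)^{1/2}\ge\Lambda_{r_a,r_b}(X)^{1/2}-\Lambda_{r_a,r_b}(N)^{1/2}.$$

If $\theta<\theta_c$, fix $t'\in(t,\sqrt{\theta_c})$. The quadratic $y\mapsto F_{yX^0+N}(A,B)$ is at most $\lambda_{r,s}(0)+o(1)$ at $y=\pm t'$. It equals $\lambda_{r,s}(0)+o(1)$ at $y=t$. Its leading coefficient $F_{X^0}(A,B)$ is therefore $o(1)$. ∎

*Proof of Corollary III.3.* Let $x_m=c_m+u_0M_mv_0^H$ and $T=\sum_m x_m\otimes\bar x_m$, acting on Hilbert–Schmidt operators by $b\mapsto\sum_m x_mbx_m^H$. Lemma A.1 and the density of finite rank operators give $\lambda_\infty(M)=\|T\|$. The operator $\mathsf V=n^{-1/2}\sum_m L_m\otimes L_m$ is an isometry, and

$$\sum_m c_m\otimes c_m=\sqrt n(\gamma\mathsf V+\mathsf V^H)+\alpha\sum_m L_m\otimes L_m^H+\alpha\sum_m L_m^H\otimes L_m . \tag{10}$$

Each of the last two sums has norm at most one, which gives the bound.

For $\gamma=1$ the $c_m$ are free semicircular elements. By [16, Prop. 5.9], the $2j$th moment of (10) in the product trace is $\mathcal M_j(n)$. That trace is faithful, so the moments determine the norm. ∎

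## Appendix C: Proof of Theorems IV.1 and IV.2

*Proof of Theorem IV.1.* We have $\mathcal G(a)=\max_V\Lambda(a^HXV)$ over $q\times\kappa$ isometries. For a tuple of rows, $\Lambda^2$ is the sum of the fourth powers of the singular values of the stacked matrix. For points of $\mathcal K_{1,\kappa}$ with $|P|^2=\rho$, that matrix is

$$[\,PM,\ I_n\,]\,O+\alpha C,\qquad O=\begin{bmatrix}Q^H\\ D\end{bmatrix},\qquad \|O\|\le1,\quad\|C\|_F^2\le1-\rho .$$

The singular values of the first term are at most $\sqrt{1+\rho\ell_j}$. By Mirsky's inequality, the second term moves the vector of singular values by at most $\sqrt{\gamma(1-\rho)}$ in Euclidean norm. Aligning singular vectors attains both bounds, so the maximum is $\Psi(\rho)$.

Now apply both parts of Theorem III.1. Continuity of $\Psi$ and the Lipschitz continuity of $\mathcal G$ allow the overlap to be adjusted to exactly $\rho$. ∎

*Proof of Theorem IV.2.* **Step 1: the first derivative.** Put

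$$w_j=1+\rho\ell_j,\qquad t_j=x_j/\sqrt{w_j},\qquad \phi(t)=(1+t)^3/t .$$

Then $t_j\le\sqrt\gamma<1/2$. On $(0,1/2)$ the function $\phi$ is convex and $\phi'<0$. The derivative of the $j$th term of (6) with respect to $x_j^2$ is $2w_j\phi(t_j)$. So (6) is strictly concave in the variables $x_j^2$, with infinite slope at zero. For $\rho<1$ its maximizer is the unique solution of

$$w_j\phi(t_j)=\mu\ \ (j\le\kappa),\qquad \sum w_jt_j^2=\gamma(1-\rho), \tag{11}$$

and is smooth in $(\rho,\theta)$. The envelope theorem gives

$$\Psi'=2\mu\Delta,\qquad \Delta(\rho)=\sum\ell_jt_j-\gamma .$$

Here $\Delta(0)=\gamma(\theta/\theta_0-1)$, and $\Delta\to-\gamma$ as $\rho\to1$.

**Step 2: the threshold.** We have $\lambda_{1,\kappa}^2=\max\Psi$. The value $\Psi(0)=\lambda_{1,\kappa}(0)^2$ does not depend on $\theta$, while $\Psi(\rho)$ increases strictly with $\theta$ for $\rho>0$. Thus zero is the only maximizer below $\theta_c$, and is not a maximizer above it. The sign of $\Delta(0)$ gives $\theta_c\le\theta_0$.

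For any $\theta_1\in(0,\theta_0)$ there is $\rho_1>0$ such that

$$\Psi<\Psi(0)\ \text{ on }(0,\rho_1]\quad\text{for all }\theta\le\theta_1. \tag{12}$$

For small $\theta$, the same inequality holds on $[\rho_1,1]$ by continuity from $\theta=0$. Hence $\theta_c>0$.

**Step 3: the second derivative.** Put

$$y_j=\frac{\ell_j}{w_j},\qquad \omega_j=\frac{w_jt_j(1+t_j)}{1-2t_j},\qquad \nu=\frac{\mu'}{\mu}.$$

Differentiating (11) gives

$$w_jt_j'=\omega_j(y_j-\nu),\qquad \sum\ell_jt_j^2+2\sum\omega_jt_j(y_j-\nu)=-\gamma .$$

At a zero of $\Delta$, substitute $\gamma=\sum\ell_jt_j$ and use $\ell_jt_j(1+t_j)=\omega_jy_j(1-2t_j)$. This yields $2\nu\sum\omega_jt_j=\sum\omega_jy_j$. At such a point, therefore,

$$\Delta'=\sum\omega_jy_j^2-\frac{(\sum\omega_jy_j)^2}{2\sum\omega_jt_j}. \tag{13}$$

**Step 4: part (a).** Consider a zero $\rho\in(0,1)$ of $\Delta$, and set $f_j=y_j/y_1-2t_j$. Since $y_j/y_1\ge\ell_j/\ell_1$ and $\sum t_j<\sqrt{\gamma\kappa}$,

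$$\sum f_j>k_1-2\sqrt{\gamma\kappa}\ge0 .$$

By (11), $y_j=(1-\phi(t_j)/\mu)/\rho$, so the $f_j$ are the values at $t_j$ of a single concave function. The sequences $t_j,y_j,\omega_j$ are nonincreasing, and $f_1=1-2t_1>0$. Hence $f_j\ge0$ up to some index $j_0$, and $f_j<0$ after it. It follows that

$$\sum\omega_jf_j\ge\omega_{j_0}\sum f_j>0,\qquad\text{that is,}\qquad 2y_1\sum\omega_jt_j<\sum\omega_jy_j .$$

Since $\sum\omega_jy_j^2\le y_1\sum\omega_jy_j$, equation (13) gives $\Delta'<0$.

Every interior zero of $\Delta$ is thus a strict downward crossing. There is exactly one if $\theta>\theta_0$, and none if $\theta<\theta_0$. There is none at $\theta_0$ either, since it would persist for slightly smaller $\theta$. This gives $\theta_c=\theta_0$ and uniqueness of the local maximizer. Uniqueness implies continuity in $\theta$.

**Step 5: part (b).** At $\theta=\theta_0$ and $\rho=0$, all $\omega_j$ are equal, and (13) becomes

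$$\Delta'(0)=\omega_1\sum\ell_j^2\,\Big(1-\frac{k_2}{2\sqrt{\gamma\kappa}}\Big)>0 .$$

So $\max\Psi>\Psi(0)$ at $\theta_0$, and by continuity $\theta_c<\theta_0$. The jump follows from (12) with $\theta_1\in(\theta_c,\theta_0)$.

For $\theta\in(\theta_c,\theta_0)$, take $\theta_1=\theta$ in (12) and maximize $\mathcal G$ over $|a^Hh|^2\le\rho_1$. By Theorem IV.1, the maximizer $a$ has overlap $o(1)$ and squared value $\Psi(0)+o(1)$. It is therefore a nonglobal local maximum of $\mathcal G$. With its optimal $B$ and scale, it gives a nonglobal local minimum of (1).

This $B$ is optimal given $a$. The vector $a$ locally maximizes the Rayleigh quotient $F_X(aa^H,B)$, and so maximizes it globally. Neither half-step can improve the pair. ∎

## Appendix D: Proof of Theorem IV.3

*Part (a).* Here $\kappa=n$ and $\ell_j=O(n^{1/4})$. The first $k$ terms of (6) sum to $\rho^2\|\ell\|^2+O(n^{3/8})$. The others sum to $n+4\sum_{j>k}x_j+O(1)$. Hence, uniformly in $\rho$,

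$$\frac{\Psi(\rho)-n}{\sqrt{\gamma n}}\to z\rho^2+4\sqrt{1-\rho}.$$

With $y=\sqrt{1-\rho}$, the limit minus its value at $\rho=0$ is $(1-y)[z(1-y)(1+y)^2-4]$. The maximum of $(1-y)(1+y)^2$ on $[0,1]$ is $32/27$, at $y=1/3$. So zero is the only maximizer for $z<27/8$. For $z>27/8$, the only maximizer is the larger root of $z\rho\sqrt{1-\rho}=1$, which exceeds $8/9$.

*A decomposition for parts (b) and (c).* Fix a large integer $r_0$ and apply Lemma B.1 with $\beta=\frac14\log r_0$. Let $A_+,B_+$ collect the intervals with $y_j\ge r_0^{-1/2}$, and let $A_-,B_-$ collect the rest. Then $A_+,B_+$ have rank at most $r_0$, while $\|A_-\|,\|B_-\|\le r_0^{-1/4}$. By (3),

$$F_X(A,B)\le F_X(A_+,B_+)+F_N(A_-,B_-)+o(1),\qquad \rho=h^HA_+h+o(1). \tag{14}$$

For each fixed $n$, these errors vanish uniformly over unit pairs as $p,q\to\infty$ and then $r_0\to\infty$. Below we take these limits before $n\to\infty$.

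*Part (b).* Let $a_0=u_0u_0^H$ and $b_0=v_0M^HMv_0^H/\|\ell\|$. If $\ell=0$, take for $b_0$ any rank one projection within the range of $v_0$. Both are unit Hilbert–Schmidt vectors annihilated by $\mathsf V^H$.

The clutter-clutter term of $T$ is the rank one operator $\|\ell\|a_0b_0^H$. Each clutter-noise term has norm at most $(1+\alpha)\|M\|_F=O(n^{1/4})$. By (10),

$$n^{-1/2}T=\gamma\mathsf V+\mathsf V^H+\sqrt{\gamma z}\,a_0b_0^H+o(1)$$

in operator norm. Let $a,b$ have Frobenius norm at most one, with $\langle a,a_0\rangle=\rho$. Since $a_0,b_0$ are orthogonal to the range of $\mathsf V$,

$$n^{-1/2}\langle a,Tb\rangle\le\|b\|_F\Big(\sqrt{\|a\|_F^2+\gamma z\rho^2}+\gamma\sqrt{\|a\|_F^2-\rho^2}\Big)+o(1).$$

By Theorem III.1(a) and Lemma A.1, the same bound holds for $n^{-1/2}F_X(A_+,B_+)$. By Theorem III.2(a) and Corollary III.3,

$$n^{-1/2}F_N(A_-,B_-)\le(1+\gamma)\|A_-\|_F\|B_-\|_F+o(1).$$

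Adding these in (14) and using Cauchy–Schwarz gives

$$n^{-1/2}F_X(A,B)\le\psi(\rho)+o(1),\qquad \psi(\rho)=\sqrt{1+\gamma z\rho^2}+\gamma\sqrt{1-\rho^2}. \tag{15}$$

For a matching lower bound, fix $t,t'\in(0,1)$ and solve by iteration

$$a=ta_0+\sqrt{1-t^2}\,\mathsf Vb,\qquad b=t'b_0+\sqrt{1-t'^2}\,\mathsf Va .$$

As in Lemma A.1, $a$ and $b$ have unit norm. They are psd because $\mathsf V$ preserves positivity. Their value is

$$n^{-1/2}\langle a,Tb\rangle=\gamma\sqrt{1-t^2}+\sqrt{1-t'^2}+\sqrt{\gamma z}\,tt'+o(1).$$

The supremum of the main term over $t,t'$ is $\max\psi$.

Truncating the two series after the power $\mathsf V^i$ causes an error that decays geometrically in $i$, uniformly in $n$. The truncations have rank at most $k(1+n+\dots+n^i)$, so they are eventually admissible. By Lemma A.1 and Theorem III.2(a), $n^{-1/2}\Lambda_{r_a,r_b}(X)\ge\max\psi-o(1)$.

Now (15) forces $\rho$ to approach a maximizer of $\psi$. The function $\psi$ is strictly concave in $\rho^2$, and differentiation gives the stated value.

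*Part (c).* Let $(A,B)$ be optimal and put $\mu=(\|A_+\|_F^2+\|B_+\|_F^2)/2$. Theorem III.2(a) and Corollary III.3 give $F_N(A_+,B_+)=O(\sqrt n)$. The clutter contributes at most $\|\ell\|\,h^HA_+h\,\|B_+\|_F$. Hence

$$F_X(A_+,B_+)\le\alpha n\big(\sqrt z\min(\rho,\mu)+o(1)\big). \tag{16}$$

The matrix $w$ in Lemma B.1, formed from $N$, has row sums at most $\|\sum N_mN_m^H\|$ and column sums at most $\|\sum N_m^HN_m\|$. The Schur test therefore gives

$$\Lambda(N)\le(\sqrt n+\alpha)(\alpha\sqrt n+1)+o(1)=\alpha n(1+o(1)).$$

So $F_N(A_-,B_-)\le\alpha n(1-\mu+o(1))$.

On the other hand, (5) and the unit pair formed from the clutter factors give $\Lambda(X)\ge\alpha n(\max(1,\sqrt z)-o(1))$. Combining this with (14) and (16),

$$\max(1,\sqrt z)\le\sqrt z\min(\rho,\mu)+1-\mu+o(1).$$

If $z<1$, this forces $\mu\to0$, and then $\rho\le\sqrt{2\mu}+o(1)\to0$. If $z>1$, it forces $\mu\to1$ and then $\rho\to1$. ∎
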